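# Finite-Time Instance Optimality in Structured Bandits via Online Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits whose mean vector lies in an arbitrary known set. We define a finite-time version $L_n$ of the Graves–Lai program, which covers logarithmic regret, constant regret, and the regimes in between. We give an anytime confidence-based algorithm with regret at most $(\log K+O(\log\log K))L_n$, plus a term that depends on neither the horizon nor the structure. The same algorithm attains the Graves–Lai constant asymptotically and has bounded regret when the optimal arm is informative. When gaps are bounded below, $L_n$ is, to leading order, the least regret at a given model among strategies with logarithmic regret everywhere. Finally, we prove that the factor $\log K$ is unavoidable, including its leading constant.

## 1 Introduction

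In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms and tries to keep its regret over $n$ steps small. For unrelated arms, the optimal asymptotic regret was found by Lai and Robbins (1985), and UCB achieves its order in finite time (Auer et al., 2002). In a *structured* bandit, the vector of means belongs to a known set $\Theta$, so one arm can provide evidence about the others. Optimism is then no longer optimal, even for linear structures (Lattimore and Szepesvári, 2017).

Two lines of work address general structures. The first derives finite-time bounds from confidence sets. Lattimore and Munos (2014) showed that an informative optimal arm allows constant regret. Tirinzoni, Lazaric and Restelli (2020) introduced Structured Arm Elimination (SAE), whose bound accounts for the information shared among active arms. They proved optimality for certain worst-case structures. They asked for a finite-time extension of the general asymptotic lower bound, and for algorithms that match it.

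The second line targets the asymptotic rate $c^*\log n$ of Graves and Lai (1997). Combes et al. (2017) and Dong and Ma (2023) approach or attain this rate under regularity conditions. Degenne et al. (2020) give a finite-time analysis under a Lipschitz-type condition on $\Theta$. For finite $\Theta$, Jun and Zhang (2020) attain the rate up to a constant factor, with bounded regret when possible. Wagenmaker and Foster (2023) control the lower-order terms through a complexity coefficient of the model class. In all these results the remainder depends on $\Theta$. This is necessary when the benchmark is $c^*\log n$: with $K$ and the gaps fixed and $c^*=0$, the unavoidable regret can still be arbitrarily large.

We make four contributions. **1)** We define a finite-time program $L_n$ and give an anytime algorithm whose regret is within a factor $(1+o(1))\log K$ of it on every structure. The remainder depends only on $K$ and the smallest gap of the true model. The algorithm also attains $c^*$, and it has bounded regret when the optimal arm is informative. **2)** We show that, for a suitable parameter, its leading term is at most that of SAE and can be smaller by an arbitrary factor. A variant that knows $n$ also stays within an absolute constant of the SAE bound at all horizons covered by that bound. **3)** We prove a lower bound in terms of $L_n$ and show that it can be attained at any one prescribed model. **4)** We show that no strategy attains it at all models at once: a factor $\log(K-1)$ can be forced.

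## 2 Preliminaries

Let $K\ge2$. A *model* is a mean vector $\theta\in[0,1]^K$, and a *structure* $\Theta$ is any set of models. The true model $\theta^*\in\Theta$ has a unique optimal arm $i^*$. Rewards are independent, identically distributed for each arm, and sub-Gaussian with variance factor $1/4$. This includes rewards in $[0,1]$. Our lower bounds use Gaussian rewards of variance $1/4$, for which two means at distance $x$ have KL divergence $2x^2$.

We write
$$\Delta_i=\theta^*_{i^*}-\theta^*_i,\qquad \Delta=\min_{i\ne i^*}\Delta_i,\qquad H=\sum_{i\ne i^*}\frac1{\Delta_i},\qquad \Gamma_i(\theta)=|\theta_i-\theta_i^*|.$$
The regret is $R_n=\sum_i\Delta_i\mathbb E[T_i(n)]$, where $T_i(n)$ counts the pulls of arm $i$. Let $\mathrm{Alt}_a$ be the set of models in $\Theta$ for which $a$ is not optimal. For weights $x\ge0$, define
$$\|v\|_x^2=2\sum_{i\ne a}x_iv_i^2 .$$
Inside the algorithm, the omitted arm $a$ is the current leader. Elsewhere it is $i^*$. The letter $C$ denotes absolute constants that may change between occurrences.

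**Structured Arm Elimination.** Whenever we compare with SAE, we adopt its assumptions: rewards lie in $[0,1]$ and every model has a unique optimal arm. Let $\Theta_i^*$ contain the models with optimal arm $i$, let $\mathcal A^*=\{i:\Theta_i^*\neq\emptyset\}$, and put
$$\Psi(\Theta',\mathcal A')=\inf_{\theta\in\Theta'}\max_{j\in\mathcal A'}\Gamma_j^2(\theta).$$
Tirinzoni et al. construct deterministic sets $\mathcal A_i^*\ni i$ of arms that remain active long enough to help eliminate $i$. Appendix A.1 recalls the properties we use. Their main result is the following.

**Theorem 1** (Tirinzoni et al., 2020, Theorem 3). *For $n\ge64$, SAE with parameters $\beta\ge1$ and $\alpha=\beta^2$ satisfies*
$$R_n^{\rm SAE}\le 4(1+\beta^2)\,S\log n+2|\mathcal A^*|,\qquad S:=\sum_{i\in\mathcal A^*\setminus\{i^*\}}\frac{\Delta_i}{\Psi(\Theta_i^*,\mathcal A_i^*)}.$$

**A finite-time program.** Pulls of $i^*$ expose an alternative $\theta$ after about $\Gamma_{i^*}^{-2}(\theta)$ steps. The other arms need to guard against $\theta$ only until then. Set
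$$\gamma_0=\Delta/4,\qquad \Lambda(\gamma)=\{\theta\in \mathrm{Alt}_{i^*}:\Gamma_{i^*}(\theta)\le\gamma\},\qquad \ell_n(\theta)=\log\min\{n,\Gamma_{i^*}^{-2}(\theta)\}.$$
Our benchmark is
$$L_n:=\min_{N\ge0}\Big\{\sum_{i\ne i^*}\Delta_iN_i:\ \|\Gamma(\theta)\|_N^2\ge\ell_n(\theta)\ \text{ for all }\theta\in\Lambda(\gamma_0)\Big\}.\tag{1}$$
The program is feasible, because
$$\theta\in\Lambda(\gamma_0)\text{ and }j\text{ is optimal in }\theta\quad\Longrightarrow\quad j\neq i^*\text{ and }\Gamma_j(\theta)\ge\tfrac34\Delta_j.\tag{2}$$

For $\gamma\le\gamma_0$, we also define
$$c(\gamma)=\min_{x\ge0}\Big\{\sum_{i\ne i^*}\Delta_ix_i:\ \|\Gamma(\theta)\|_x\ge1\text{ for all }\theta\in\Lambda(\gamma)\Big\}.$$
The function $\phi(u)=c(\min\{e^{-u/2},\gamma_0\})$ is nonincreasing. We set
$$G_n=\int_0^{\log n}\phi(u)\,du .$$

Finally, the Graves–Lai constant for Gaussian rewards, in the form used by Degenne et al. (2020) and Wagenmaker and Foster (2023), is
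$$c^*=\inf_{x\in[0,\infty)^K}\Big\{\sum_i\Delta_ix_i:\ 2\sum_{i=1}^Kx_i\Gamma_i^2(\theta)\ge1\text{ for all }\theta\in\mathrm{Alt}_{i^*}\Big\}.$$

## 3 Structured Online Covering

Program (1) cannot be estimated once and then followed. Its right-hand sides depend on very small differences in the mean of $i^*$, and the learner sees those differences only gradually. Since pulls cannot be undone, it faces an online covering problem.

Structured Online Covering (SOC) exploits the leading arm while all models in a confidence set agree that it is optimal. Otherwise it runs a *phase*, which buys one unit of estimated regret. A *greedy* phase buys the currently cheapest information. A *multiplicative* phase spreads its budget over the arms that help refute a surviving alternative. Define
$$\eta=\frac1{4+\log K},\qquad \rho=\frac{\log(6K/\eta^2)}{1-2\eta}=\log K+2\log\log K+O(1).$$

**Algorithm 1: SOC**

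*Input:* $\Theta$ and $\kappa\in[2,\rho]$.

*Initialization:* Pull each arm once. Set $h=K$ and $g=m=0$. For every arm set $V_i=0$ and $N_i=1$.

*Repeat:*

1. From the current counts $T_i$ and empirical means $\hat\mu_i$, compute
$$w_i=\sqrt{\frac{4\log(h+T_i)}{T_i}},\qquad a\in\arg\max_i(\hat\mu_i+w_i),$$
$$\hat\Delta_i=\hat\mu_a+w_a-\hat\mu_i+w_i+\frac1h,\qquad \hat\Gamma_i(\theta)=|\theta_i-\hat\mu_i|+w_i,$$
$$\tilde\Theta=\big\{\theta\in\Theta:\ |\theta_a-\hat\mu_a|<w_a,\ \ \|\theta-\hat\mu\|_T<\sqrt{\log T_a}+2\|w\|_T\big\}.$$
2. **Top-up.** If some arm has $T_i\hat\Delta_i<\sqrt h$, pull it once.
3. **Exploitation.** Otherwise, if $\tilde\Theta\cap\mathrm{Alt}_a=\emptyset$, pull $a$ once.
4. **Phase $h$.** Otherwise, choose a *witness* $\bar\theta\in\tilde\Theta\cap\mathrm{Alt}_a$. Let $\hat\Lambda=\{\theta\in\mathrm{Alt}_a:|\theta_a-\hat\mu_a|<4w_a\}$, and let $x$, with $x_a=0$, attain
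$$\hat c=\min_{x\ge0}\Big\{\sum_{i\ne a}\hat\Delta_ix_i:\ \|\hat\Gamma(\theta)\|_x\ge1\text{ for all }\theta\in\hat\Lambda\Big\}.$$
   - *Greedy phase.* If $g\le\max\{2\hat c\log T_a,\ \kappa m/\rho\}$, add $x/\hat c$ to $V$ and increment $g$.
   - *Multiplicative phase.* Otherwise, increment $m$ and, simultaneously for all $i\ne a$, increase $N_i$ by
$$\frac1{\hat\Delta_i}\left((1-\eta)\frac{2N_i\hat\Gamma_i^2(\bar\theta)}{\|\hat\Gamma(\bar\theta)\|_N^2}+\frac{\eta}{K-1}\right).$$

   In both cases, pull each arm until $T_i\ge\max\{V_i,N_i\}$, then increment $h$.

We have $0<\hat c<\infty$, since $\bar\theta\in\hat\Lambda$ and all $w_i$ are positive. Phases without pulls cannot repeat forever, since increasing $h$ eventually triggers a top-up. For measurability, witnesses can be taken from fixed countable dense subsets of the sets $\mathrm{Alt}_a$.

Several ingredients come from earlier work. Combining an exploitation test with forced sampling tied to an exploration counter follows Wu et al. (2015) and Combes et al. (2017). Optimistic information estimates and budgets measured in regret appear in Degenne et al. (2020). The multiplicative rule and its logarithmic analysis adapt online fractional covering (Alon et al., 2009; Buchbinder and Naor, 2009).

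### 3.1 Example

Take $0<\delta\le1/32$ and $0\le\gamma\le\delta/4$, and let $\Theta$ consist of
$$\theta^*=(\tfrac12,\ \tfrac12-\delta,\ 0)\qquad\text{and}\qquad(\tfrac12+\gamma,\ \tfrac12+\delta,\ \tfrac14).$$
Arm 3 is the cheapest suboptimal source of information, and $L_n=G_n=4\log\min\{n,\gamma^{-2}\}$. SAE never pulls this arm, and its coefficient is $S=1/(4\delta)$. The asymptotic constant $c^*$ jumps from $4$ at $\gamma=0$ to $0$ at every $\gamma>0$. Program (1) interpolates between these two cases.

### 3.2 Regret Analysis

For $\epsilon\in(0,1]$, let $Q_\epsilon=K/(\epsilon^2\Delta)$. Our main result is the following.

**Theorem 2.** *For every structure $\Theta$, every $\theta^*\in\Theta$ with a unique optimal arm, every $n\ge1$ and every $\epsilon\in(0,1]$,*
$$R_n^{\rm SOC}\le(1+\epsilon)(\rho+\kappa)\min\Big\{L_n,\frac{G_n}{\kappa}\Big\}+CQ_\epsilon^2\log^4Q_\epsilon.\tag{3}$$
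*Moreover,*
$$\limsup_{n\to\infty}\frac{R_n^{\rm SOC}}{\log n}\le c^*.\tag{4}$$

The algorithm does not know $n$, $\epsilon$ or $\Delta$. The proof is in Appendix A.2. It needs no continuity of optimal allocations, because the top-ups control the estimation error simultaneously for all allocations of comparable cost.

### 3.3 Discussion

With $\kappa=2$ and $\epsilon=\eta$, inequality (3) becomes
$$R_n^{\rm SOC}\le\big(\log K+2\log\log K+O(1)\big)L_n+\tilde O(K^2/\Delta^2),$$
where $\tilde O$ hides logarithms of $K/\Delta$ only.

To compare with Theorem 1, let $\Gamma_*=\inf_{\theta\in\mathrm{Alt}_{i^*}}\Gamma_{i^*}(\theta)$, with $\Gamma_*=1$ if there is no alternative.

**Proposition 1.** *The following hold.*

1. *$u\phi(u)\le L_n\le G_n$ for $0\le u\le\log n$.*
2. *$\phi\le\min\{H,2S\}$, and $G_n\le\min\{H,2S\}\log\min\{n,\Gamma_*^{-2}\}$.*
3. *$\phi(u)\downarrow c^*$ as $u\to\infty$.*

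With $\kappa=\rho/2$, the first term of (3) is therefore at most
$$(1+\epsilon)\min\Big\{\tfrac32\rho L_n,\ \ 6S\log\min\{n,\Gamma_*^{-2}\}\Big\}.$$
The first term of Theorem 1 is at least $8S\log n$. Section 3.1 shows that the ratio between the two leading terms can be arbitrarily large.

If $\Gamma_*>0$, the regret of SOC is bounded in $n$. The anytime and constant-regret bounds of Tirinzoni et al. use only the arms $\{i,i^*\}$ in $\Psi$, whereas ours retains the full sets $\mathcal A_i^*$.

## 4 Guarded SOC and Short Horizons

At short horizons, the remainder in (3) may exceed the whole bound of Theorem 1. If $n$ is known, as it is for SAE, we can postpone this cost until SAE has demonstrably incurred as much regret.

Guarded SOC maintains one copy of SAE and one of SOC, each using only its own samples. Let $T_i'$ and $\hat\mu_i'$ be the statistics of SAE, and put $u_i=\sqrt{4\log(K+T_i')/T_i'}$. Its *certified regret* $\hat R$ is the largest value so far of
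$$\max_j\sum_i\min\{T_i',T_j'\}\,\big[\hat\mu_j'-u_j-\hat\mu_i'-u_i\big]_+ ,$$
where terms involving an unpulled arm are zero. Call phase $h$ of SOC *safe* if, at its start,
$$\hat\mu_a-w_a-\hat\mu_i-w_i\ge \frac{K\log^2h}{\sqrt h}\qquad\text{for all }i\ne a.$$

Before initializing SOC, the strategy advances SAE until $\hat R\ge K^2$. Before each phase $h$ that is not safe, it advances SAE until $\hat R\ge h$. At all other times it runs SOC.

**Theorem 3.** *Under the assumptions of Theorem 1, Guarded SOC satisfies (3) and (4). It also satisfies*
$$R_n\le C\Big(R_n^{\rm SAE}+\frac\rho\kappa G_n+1\Big).$$
*In particular, for $\kappa=\rho/2$ and every $n\ge64$, its regret is at most an absolute constant times the bound of Theorem 1.*

The proof is in Appendix B.

## 5 Finite-Time Lower Bounds

In this section rewards are Gaussian with variance $1/4$. Proofs are in Appendix C. We first show that a strategy which performs well on the alternatives must pay about $L_n$.

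**Theorem 4.** *Let $B\ge1$ and $\nu\in[0,1)$. Suppose that for all $t\le n$ and all $\theta\in\Lambda(\gamma_0)$,*
$$\mathbb E_{\theta^*}[t-T_{i^*}(t)]\le Bt^\nu\qquad\text{and}\qquad\mathbb E_\theta[T_{i^*}(t)]\le Bt^\nu .$$
*Then $R_n\ge(1-\nu)L_n-H(\log B+4)$.*

Suppose all suboptimality gaps in $\Theta$ are at least $\delta$. Consider a strategy that, under every model, pulls each suboptimal arm at most $c\log(et)/\delta^2$ times in expectation by time $t$, where $c\ge1$. It satisfies the hypothesis for any $\nu\in(0,1)$ with $B=cK/(\nu\delta^2)$. SOC satisfies it with $B$ polynomial in $K/(\nu\delta)$. If a logarithmic guarantee is available only at time $n$, one can take $\nu=0$ and $B=O(\log n)$.

The proof applies a change of measure at time $\min\{n,\Gamma_{i^*}^{-2}(\theta)\}$, separately for each alternative. Tirinzoni et al. used this device at a single time for a special class of structures, building on Garivier et al. (2019) and Degenne et al. (2018). Wu et al. (2015) gave a different finite-time program for bandits with side observations.

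The next result shows that the leading term is attainable at a prescribed model. It uses the test-then-commit scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023).

**Proposition 2.** *Given $\Theta$, $\theta^*$, $n\ge3$ and $\epsilon\in(0,1]$, there is a strategy whose regret at $\theta^*$ is at most*
$$(1+\epsilon)L_n+C\epsilon^{-1}KH\log(2K\log n).$$
*Under every model in $\Theta$, its expected number of suboptimal pulls exceeds that of UCB by at most $C'\log n$, where $C'$ depends only on $K$, $\Delta$ and $\epsilon$.*

That strategy is tailored to $\theta^*$. No single strategy can match it at every model. Write $R_n(\theta)$ and $L_n(\theta)$ for the regret and the benchmark when $\theta$ is true.

**Theorem 5.** *Let $K\ge3$ and $0<r<\sum_{k=1}^{K-2}1/k$. There is $\delta>0$ such that, for all sufficiently large $n$, some finite structure $\Theta_n$ has both of the following properties.*

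- *Every model has a unique optimal arm, and all its suboptimality gaps are at least $\delta$.*
- *Every strategy, even one that knows $n$, satisfies $R_n(\theta)>rL_n(\theta)+\delta\log n$ for some $\theta\in\Theta_n$.*

Thus the best factor $r$ in a general bound $R_n\le rL_n+f(K,\Delta)$ lies between $\log(K-1)$ and $\log K+2\log\log K+O(1)$. No choice of $f$ avoids the lower bound.

## 6 Discussion

For a fixed structure and model, SOC attains the Graves–Lai constant with no loss. Uniformly over structures and horizons, adapting to the model costs a factor $(1+o(1))\log K$.

Three limitations remain. First, Theorem 4 needs one value of $B$ for all relevant alternatives. If their gaps approach zero, it can be applied to a substructure with gaps bounded below, but the resulting program may be smaller than $L_n$. Our upper bounds have no such restriction. Second, we do not claim that the remainder $\tilde O(K^2/\Delta^2)$ is optimal. Third, SOC optimizes over $\Theta$, which may be computationally hard, and we have not evaluated it numerically.

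## References

- Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009). The online set cover problem. *SIAM Journal on Computing*.
- Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*.
- Buchbinder, N. and Naor, J. (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*.
- Combes, R., Magureanu, S., and Proutiere, A. (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.
- Degenne, R., Garcelon, E., and Perchet, V. (2018). Bandits with side observations: Bounded vs. logarithmic regret. *UAI*.
- Degenne, R., Shao, H., and Koolen, W. M. (2020). Structure adaptive algorithms for stochastic bandits. *ICML*.
- Dong, K. and Ma, T. (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
- Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*.
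- Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*.
- Jun, K.-S. and Zhang, C. (2020). Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. *NeurIPS*.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Lattimore, T. and Munos, R. (2014). Bounded regret for finite-armed structured bandits. *NeurIPS*.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Tirinzoni, A., Lazaric, A., and Restelli, M. (2020). A novel confidence-based algorithm for structured bandits. *AISTATS*.
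- Wagenmaker, A. and Foster, D. J. (2023). Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*.
- Wu, Y., György, A., and Szepesvári, C. (2015). Online learning with Gaussian payoffs and side observations. *NeurIPS*.

## A Proofs of Section 3

### A.1 Proof of Proposition 1

**Part 1.** Let $N^*$ solve (1), and let $0<u\le\log n$. Every model constrained in the program for $\phi(u)$ has $\ell_n(\theta)\ge u$. Hence $N^*/u$ is feasible for that program, and $u\phi(u)\le L_n$.

Next take a partition $0=u_0<\dots<u_k=\log n$, and let $x^l$ solve the program for $\phi(u_l)$. A model $\theta\in\Lambda(\gamma_0)$ is constrained in that program whenever $u_l\le\ell_n(\theta)$. So $\sum_{l<k}(u_{l+1}-u_l)x^l$ is feasible for (1). Refining the partition gives $L_n\le G_n$.

**Part 2.** By (2), the allocation $x_i=\Delta_i^{-2}$ is feasible for $c(\gamma_0)$. Thus $c(\gamma_0)\le H$.

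For the comparison with $S$, recall the construction in Section 3.2 of Tirinzoni et al. It has two nonincreasing sequences of sets $\underline{\mathcal A}_h\subseteq\mathcal A_h$, both starting at $\mathcal A^*$. Arm $i$ leaves $\mathcal A_h$ after the first index $h=\bar h_i$ for which
$$4^{-h}\le\Psi(\Theta_i^*,\underline{\mathcal A}_h\cup\{i\}),$$
and $\mathcal A_i^*=\underline{\mathcal A}_{\bar h_i}\cup\{i\}$. Writing $\Psi_i=\Psi(\Theta_i^*,\mathcal A_i^*)$, it follows that
$$4^{-\bar h_i}\le\Psi_i<4^{1-\bar h_i},\qquad \bar h_j\ge\bar h_i\ \text{ for all }j\in\mathcal A_i^*.$$

Set $x_i=4^{\bar h_i}/2$ on $\mathcal A^*\setminus\{i^*\}$ and $x_i=0$ elsewhere. This allocation costs at most $2S$. Let $\theta\in\Lambda(\gamma_0)$ have optimal arm $i$. Some $j\in\mathcal A_i^*$ has $\Gamma_j^2(\theta)\ge4^{-\bar h_i}$. We may take $j\ne i^*$, because (2) gives $\Gamma_i(\theta)>\Gamma_{i^*}(\theta)$. Then $2x_j\Gamma_j^2(\theta)\ge1$, so $c(\gamma_0)\le2S$.

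Finally, $\phi\le c(\gamma_0)$, and $\phi(u)=0$ when $e^{-u/2}<\Gamma_*$. Integration gives the bound on $G_n$.

**Part 3.** An allocation feasible for $c(\gamma)$, with $\gamma>0$, becomes feasible for $c^*$ on setting $x_{i^*}=1/(2\gamma^2)$. Conversely, if $x$ is feasible for $c^*$, then $x/(1-2x_{i^*}\gamma^2)$ is feasible for $c(\gamma)$ when $\gamma$ is small. Hence $c(\gamma)\downarrow c^*$ as $\gamma\downarrow0$. ∎

### A.2 Proof of Theorem 2

We let the algorithm run forever and write $\hat\mu_{i,k}$ for the mean of the first $k$ rewards of arm $i$. Then
$$\mathbb P\big\{2k(\hat\mu_{i,k}-\theta_i^*)^2\ge z\big\}\le2e^{-z}.\tag{5}$$

Call an integer $h\ge K$ *valid* if $|\hat\mu_{i,k}-\theta_i^*|<\sqrt{4\log(h+k)/k}$ for all $i$ and $k$. Let $h_0$ be the largest invalid integer, or $0$ if there is none. Let $X$ be the total number of exploitation pulls of suboptimal arms, and put
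$$Z=K^3(h_0^2+X).$$
The first lemma contains all the concentration we need.

**Lemma 1.** $\mathbb E[Z]\le C$.

*Proof.* By (5), $h$ is invalid with probability at most $2K\sum_{k\ge1}(h+k)^{-8}\le Kh^{-7}$. Therefore
$$\mathbb E[h_0^2]\le K\sum_{h\ge K}h^{-5}\le K^{-3}.$$

For each suboptimal $a$ and each $k$, at most one exploitation pull of $a$ occurs while $T_a=k$. Such a pull requires $\theta^*\notin\tilde\Theta$. Since $h\ge K$, the probability that the first condition defining $\tilde\Theta$ ever fails for this pair $(a,k)$ is at most $2(K+k)^{-8}$.

For the second condition, define
$$Y_i=\sup_{l\ge1}\big[2l(\hat\mu_{i,l}-\theta_i^*)^2-2\log(K+l)\big]_+,\qquad Y=\sum_{i\ne a}Y_i .$$
The $Y_i$ are independent, and (5) gives $\mathbb P\{Y_i>y\}\le e^{-y}$. Thus, for $0<\lambda<1$,
$$\mathbb E[e^{\lambda Y}]\le(1-\lambda)^{-(K-1)}\le e^{(K-1)\lambda/(1-\lambda)}.$$
Markov's inequality with $\lambda=z/(\sqrt{K-1}+z)$ yields
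$$\mathbb P\{\sqrt Y\ge\sqrt{K-1}+z\}\le e^{-z^2}.$$

At all times,
$$\|\theta^*-\hat\mu\|_T\le\sqrt Y+\tfrac12\|w\|_T,\qquad \|w\|_T^2\ge8(K-1)\log K.$$
Failure of the second condition therefore implies
$$\sqrt Y\ge\sqrt{\log k}+\tfrac32\|w\|_T\ge\sqrt{K-1}+\sqrt{\log k}+\sqrt{8\log K}.$$
This event has probability at most $K^{-8}k^{-1}e^{-2\sqrt{\log k}}$, which is summable in $k$. Summing both failure bounds over $a$ and $k$ gives $\mathbb E[X]\le CK^{-6}$. ∎

Next we reduce the regret to the number of phases. Between iterations, $h=K+g+m$ and $T_i\ge\max\{V_i,N_i\}$.

**Lemma 2.** *Between iterations, $T_i\le h^2+X$ for every $i\ne i^*$, and*
$$\sum_i\Delta_iN_i\le K+m+h_0^2,\qquad \sum_i\Delta_iT_i\le h+2K\sqrt h+Z.$$

*Proof.* In phase $h$, the increments $d_i$ of $V$ or $N$ satisfy $\sum_i\hat\Delta_id_i=1$. Since $\hat\Delta_i\ge1/h$, their sum is at most $h$. Hence $V_i,N_i\le h^2$ after that phase. A top-up requires $T_i<h^{3/2}$. So every non-exploitation pull made with counter at most $h$ leaves $T_i\le h^2$. This proves the first claim.

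When $h$ is valid, $\hat\Delta_i\ge\Delta_i$, so $\sum_i\Delta_id_i\le1$. The invalid phases contribute at most $h_0^2$ in total. This proves the second claim, and also
$$\sum_i\Delta_i(V_i+N_i)\le h+h_0^2.$$

Just after the latest non-exploitation pull of arm $i$,
$$\Delta_iT_i\le\max\big\{h_0^2,\ \sqrt h+1,\ \Delta_i(V_i+N_i)+1\big\}.$$
The three terms cover an invalid top-up, a valid top-up or initialization, and a pull during a phase. Summing over arms and adding $X$ proves the last claim. ∎

Fix $\xi\in(0,1/100]$. Let $\bar h$ be the least integer such that $\sqrt h\ge10^4Q_\xi\log h$ for all $h\ge\bar h$. Then
$$10^8Q_\xi^2\le\bar h\le CQ_\xi^2\log^2Q_\xi.$$
Put $h_1=\max\{\bar h,h_0^2,X\}$, and call phase $h$ *good* if $h>h_1$. Quantities attached to a phase are evaluated at its start. Its *level* is $s=\log T_{i^*}$.

**Lemma 3.** *Every good phase has the following properties.*

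*(a) The leader is $i^*$. For $i\ne i^*$, we have $\Delta_i\le\hat\Delta_i\le(1+\xi)\Delta_i$ and $2w_{i^*}+2w_i\le\Delta_i/2$.*

*(b) The witness satisfies $\|\hat\Gamma(\bar\theta)\|_T^2\le(1+\xi)^2s$.*

*(c) The set $\hat\Lambda$ contains the witnesses of this and all later phases. Also,*
$$\hat\Lambda\subseteq\Lambda\big(\min\{e^{-(1-\xi)s/2},\gamma_0\}\big).$$

*(d) Every $\theta\in\hat\Lambda$ has $\|\Gamma(\theta)\|_x\ge1-\xi$. Moreover,*
$$(1-\xi)^2c^*\le\hat c\le(1+\xi)\phi((1-\xi)s),\qquad 1/\hat c\le\xi s.$$

*Proof.* Validity gives $\hat\Delta_i\ge\Delta_i$ and $\Gamma_i\le\hat\Gamma_i\le\Gamma_i+2w_i$. Put
$$\zeta=\frac{12\log h}{\sqrt h}\le\frac{\xi^2\Delta}{800K}.$$

**(a)** No top-up is due, so $T_i\ge\sqrt h/\hat\Delta_i$ for every arm. This lower bound is at most $h^{3/2}$, and $y\mapsto\log(h+y)/y$ is decreasing. Therefore
$$w_i^2\le\zeta\hat\Delta_i\qquad\text{for all }i.\tag{6}$$
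Since $\hat\Delta_a=2w_a+1/h\le2w_a+\zeta$, inequality (6) gives $w_a\le3\zeta$. Then
$$\theta^*_{i^*}\le\hat\mu_a+w_a\le\theta_a^*+6\zeta,$$
which forces $a=i^*$. For $i\ne i^*$,
$$\hat\Delta_i-\Delta_i\le2w_a+2w_i+\frac1h\le7\zeta+2\sqrt{\zeta\hat\Delta_i}\le\frac\xi2\hat\Delta_i.$$
Both inequalities in (a) follow.

**(b)** Lemma 2 gives $h+T_i\le h^3$ for $i\ne i^*$. Hence
$$\|w\|_T\le\sqrt{24K\log h}\le\frac\xi{20}(\Delta\sqrt h)^{1/2}.$$
The witness has $\Gamma_{i^*}(\bar\theta)\le2w_a\le\gamma_0$. For the arm $j$ provided by (2),
$$2T_j\Gamma_j^2(\bar\theta)\ge\frac98\,\frac{\sqrt h\,\Delta_j^2}{\hat\Delta_j}\ge\Delta\sqrt h.$$
Since $\bar\theta\in\tilde\Theta$, we obtain
$$(\Delta\sqrt h)^{1/2}\le\|\hat\Gamma(\bar\theta)\|_T\le\sqrt s+3\|w\|_T.$$
It follows that
$$s\ge\frac{\Delta\sqrt h}4\ge2500\,\xi^{-2}\log h,\tag{7}$$
and then $3\|w\|_T\le\xi\sqrt s$. This proves (b).

**(c)** By (7), $T_{i^*}\ge h$, so
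$$4se^{-s}\le w_a^2\le8se^{-s}.$$
Validity gives $\Lambda(3w_a)\subseteq\hat\Lambda\subseteq\Lambda(5w_a)$. We have $5w_a\le15\zeta\le\gamma_0$. Also $\xi s\ge50\sqrt s\ge\log(200s)$, so
$$(5w_a)^2\le200se^{-s}\le e^{-(1-\xi)s}.$$
This proves the stated inclusion.

This phase and all later ones are good and have levels $s'\ge s$. Their widths satisfy $(w_a')^2\le8s'e^{-s'}\le2w_a^2$. Their witnesses therefore lie in $\Lambda(2\sqrt2\,w_a)\subseteq\hat\Lambda$.

**(d)** The upper bound on $\hat c$ follows from (a), (c) and $\hat\Gamma\ge\Gamma$. In particular, $\hat c\le2K/\Delta$. By (6),
$$\|w\|_x^2\le2\zeta\hat c\le\xi^2/4.$$
Thus $\|\Gamma(\theta)\|_x\ge\|\hat\Gamma(\theta)\|_x-2\|w\|_x\ge1-\xi$ on $\hat\Lambda$. The allocation $x/(1-\xi)^2$ is then feasible for $c(3w_a)\ge c^*$, which gives the lower bound on $\hat c$.

Finally, $x_i\le\hat c/\hat\Delta_i$ implies $T_i\ge\sqrt h\,x_i/\hat c$. Since $\|\hat\Gamma(\bar\theta)\|_x\ge1$, part (b) yields $\sqrt h/\hat c\le(1+\xi)^2s$. Hence $1/\hat c\le\xi s$. ∎

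We now count the two types of phase separately.

**Lemma 4.** *Let $s\ge0$. If all phases completed so far have level at most $s$, then*
$$g\le h_1+(1+9\xi)\int_0^s\phi(u)\,du.$$

*Proof.* Number the good greedy phases $1,\dots,k$, with levels $s_j$ and values $\hat c_j$. Put $I_j=\sum_{l\le j}1/\hat c_l$ and $I_0=0$.

By Lemma 3(c), the witness of the $j$-th such phase belongs to all the earlier sets $\hat\Lambda$. At its start, parts (d) and (b) give
$$(1-\xi)^2I_{j-1}\le\|\Gamma(\bar\theta)\|_V^2\le\|\hat\Gamma(\bar\theta)\|_T^2\le(1+\xi)^2s_j.$$
Together with $1/\hat c_j\le\xi s_j$, this gives $I_j\le(1+6\xi)s_j$.

Set $\omega=(1-\xi)/(1+6\xi)$. Since $\phi$ is nonincreasing, $\hat c_j\le(1+\xi)\phi(\omega I_j)$. Therefore
$$k=\sum_{j=1}^k\hat c_j(I_j-I_{j-1})\le(1+\xi)\int_0^{I_k}\phi(\omega u)\,du\le\frac{1+\xi}\omega\int_0^s\phi(u)\,du.$$
The last factor is at most $1+9\xi$, and at most $h_1$ phases are not good. ∎

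**Lemma 5.** *If all phases completed so far have level at most $\log n$, then*
$$m\le(1+C\xi)\rho L_n+C\rho h_1.$$

*Proof.* Let $N^*$ solve (1), let $b=\lceil\max\{L_n,h_1\}\rceil$, and let $k$ be the number of good multiplicative phases. We have $m\le k+h_1-K+1$, so we may assume $k>b$.

After the first $b$ of these phases, the uniform part of the update ensures
$$\Delta_iN_i\ge\frac{\eta b}{2K}\ge\frac1\xi\qquad\text{for all }i\ne i^*.$$
The second inequality uses $b\ge\bar h$ and $\eta\ge1/(3K)$. After all $k$ phases, Lemma 2 gives $\Delta_iN_i\le K+m+h_0^2\le3k$. During the last $k-b$ of them, the potential
$$P=\sum_{i\ne i^*}\Delta_iN_i^*\log N_i$$
therefore increases by at most $L_n\log(6Kk/(\eta b))$.

Each of those phases multiplies $N_i$ by $1+z_i$, where
$$(1-\eta)\frac{2\hat\Gamma_i^2(\bar\theta)}{\hat\Delta_i\|\hat\Gamma(\bar\theta)\|_N^2}\le z_i\le\frac1{\hat\Delta_iN_i}\le\xi.$$
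By Lemma 3(c), the witness is constrained in (1), and
$$\|\hat\Gamma(\bar\theta)\|_{N^*}^2\ge\ell_n(\bar\theta)\ge(1-\xi)s.$$
By Lemma 3(b) and $N\le T$, we have $\|\hat\Gamma(\bar\theta)\|_N^2\le(1+\xi)^2s$. Using $\log(1+z_i)\ge(1-\xi)z_i$ and Lemma 3(a), the phase increases $P$ by at least
$$(1-\eta)\frac{(1-\xi)^2}{(1+\xi)^3}\ge p:=(1-\eta)(1-5\xi).$$

Write $y=k/b$. Comparing the two bounds, and using $L_n\le b$ and $\log(\eta y)\le\eta y-1$, we get
$$p(y-1)\le\log\frac{6Ky}\eta\le\log\frac{6K}{\eta^2}+\eta y-1.$$
Since $p\le1$ and $p-\eta\ge(1-2\eta)(1-10\xi)$, this gives $y\le\rho/(1-10\xi)$. The claim follows. ∎

**Proof of (3).** The case $n\le K$ is trivial. Otherwise stop at the end of the iteration containing pull $n$. Every phase so far has level at most $\log n$.

If there is no good greedy phase, then $g\le h_1$. Otherwise, the selection rule at the last greedy phase gives
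$$g\le1+\max\{2\hat cs,\ \kappa m/\rho\}.$$
Lemma 3(d) and Proposition 1 give $\hat cs\le\frac{1+\xi}{1-\xi}L_n$. Since $2\le\kappa\le\rho$, Lemma 5 yields in either case
$$g+m\le(1+C\xi)(\rho+\kappa)L_n+C\rho h_1.$$

The rule at the last multiplicative phase, if there is one, gives $m\le1+\rho g/\kappa$. Lemma 4 then yields
$$g+m\le(1+C\xi)(1+\rho/\kappa)G_n+C\rho h_1.$$

Since $h=K+g+m$ and $\rho\le C\log K$, we have the pathwise bound
$$h\le(1+C\xi)(\rho+\kappa)\min\{L_n,G_n/\kappa\}+CQ_\xi^2\log^3Q_\xi+CZ.\tag{8}$$
Apply Lemma 2 with $2K\sqrt h\le\xi h+K^2/\xi$, and take expectations using Lemma 1. Choosing $\xi$ to be a sufficiently small absolute multiple of $\epsilon$ proves (3).

**Proof of (4).** By Proposition 1, $G_n/\log n\to c^*$. If $c^*=0$, the result follows from (3).

Suppose $c^*>0$. There is a deterministic $s_0$ such that $(1+9\xi)\int_0^s\phi\le1.5\,c^*s$ for $s\ge s_0$. At the start of a good multiplicative phase of level $s\ge s_0$, Lemma 3(d), the selection rule and Lemma 4 give
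$$1.9\,c^*s\le2\hat cs<g\le h_1+1.5\,c^*s.$$
So every good multiplicative phase has level at most $\max\{s_0,3h_1/c^*\}$.

Apply Lemma 4 and $m\le1+\rho g/\kappa$ at the last such phase. This gives $m\le C'(1+h_1)$, where $C'$ is deterministic and independent of $n$. Hence
$$\mathbb E[h]\le(1+9\xi)G_n+O(1).$$
Lemmas 1 and 2 now give $\limsup R_n/\log n\le(1+9\xi)c^*$. The algorithm does not depend on $\xi$, so we may let $\xi\to0$. ∎

## B Proof of Theorem 3

Give the two copies independent reward sequences. Each then performs an initial part of its own run of length $n$. For the analysis, complete any SOC phase that is under way at the horizon. Lemma 2 and (8) apply to the SOC copy.

Let $R'=\sum_i\Delta_iT_i'$ be the regret accumulated by SAE, so $\mathbb E[R']\le R_n^{\rm SAE}$. Let $M$ be the largest $k$ such that, for some arm, the mean of its first $k$ SAE rewards deviates by more than $\sqrt{4\log(K+k)/k}$. Set $M=0$ if there is none. By (5),
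$$\mathbb E[KM]\le2K^2\sum_{k\ge1}k(K+k)^{-8}\le C.$$

A term of the certified regret is at most $\Delta_iT_i'$ if both counts exceed $M$. Otherwise it is at most $M$. Thus
$$\hat R\le R'+KM.\tag{9}$$
Below we take $\xi=1/100$ and write $Q=K/\Delta$.

**The bounds (3) and (4).** It suffices to prove $\mathbb E[R']\le CQ^2\log^4Q$.

By Lemma 3(a), a good phase is safe whenever $\sqrt h\ge2Q\log^2h$. So SAE is advanced only while
$$\hat R<W:=h_1+CQ^2\log^4Q.$$

Lemma 1 of Tirinzoni et al. implies that SAE discards $i^*$ with probability at most $Kn^{-2}(\log_2n+2)^2\le K/n$. This event contributes at most $K$ to $\mathbb E[R']$.

Otherwise, the round-robin schedule gives $k_i:=\min\{T_i',T_{i^*}'\}\ge T_i'-1$. If
$$k_i>\max\{M,\ C\Delta_i^{-2}\log Q\},$$
then $u_i,u_{i^*}\le\Delta_i/8$. In that case, term $i$ of the certified regret with $j=i^*$ is at least $k_i\Delta_i/2$. Applying this just before the last SAE pull gives
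$$R'\le2W+KM+CQ\log Q.$$
Taking expectations proves the required bound.

**The comparison with SAE.** If SOC never starts, the total regret is $R'$. Otherwise $\hat R\ge K^2$. Let $h$ be the final counter of SOC.

The function $\sqrt y/\log^2y$ first decreases and then increases on $[4,\infty)$, and it is below $2\le Q$ at $y=4$. So the integers $y\ge4$ with $\sqrt y<Q\log^2y$ form an interval $\{4,\dots,h^\sharp\}$. Since the inequality fails at $h^\sharp+1$, we have $Q^2\log^4Q\le Ch^\sharp$.

A valid phase with index $y$ in this interval cannot be safe, since safety would imply $\Delta\ge K\log^2y/\sqrt y$. Consequently,
$$\min\{h-1,h^\sharp\}\le\hat R+h_0.$$
Indeed, the left side is at most $K^2$, or is invalid, or is the index of a completed phase that was not safe.

If $h-1\le h^\sharp$, this bounds $h$ directly. Otherwise $Q^2\log^4Q\le C(\hat R+h_0)$, and we use (8). In both cases,
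$$h\le C\big((\rho/\kappa)G_n+\hat R+Z\big).$$
By Lemma 2, the regret of the SOC copy is at most $2h+K^2+Z$. Now use $K^2\le\hat R$ and (9), add $R'$, and take expectations. The last assertion of the theorem follows from $G_n\le2S\log n$. ∎

## C Proofs of Section 5

We use the following change-of-measure inequality. If $\tau$ is a bounded stopping time and $U\in[0,1]$ is determined by the history up to $\tau$, then
$$2\sum_i\mathbb E_\theta[T_i(\tau)](\theta_i-\theta_i')^2\ \ge\ \mathrm{kl}(\mathbb E_\theta U,\mathbb E_{\theta'}U)\ \ge\ \mathbb E_\theta[U]\log\frac1{\mathbb E_{\theta'}[U]}-\log2.\tag{10}$$
Here $\mathrm{kl}$ is the Bernoulli divergence, and the left side is the KL divergence between the two laws of the history. We need (10) for deterministic $\tau$ (Garivier et al., 2019, Equation 6) and for indicators $U$ (Kaufmann et al., 2016, Lemma 1).

### C.1 Proof of Theorem 4

Let $\bar N_i=\mathbb E_{\theta^*}[T_i(n)]$. Fix $\theta\in\Lambda(\gamma_0)$, and put $t=\lfloor e^{\ell_n(\theta)}\rfloor$ and $y=Bt^{\nu-1}$.

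If $y\le1$, apply (10) at time $t$ with $U=T_{i^*}(t)/t$. Arm $i^*$ contributes at most $2t\Gamma_{i^*}^2(\theta)\le2$ to the left side. Hence
$$\|\Gamma(\theta)\|_{\bar N}^2+2\ge(1-y)\log\frac1y-\log2\ge\log\frac1y-\frac1e-\log2.$$
The resulting inequality also holds trivially when $y>1$. Since $\log t\ge\ell_n(\theta)-\log2$,
$$\|\Gamma(\theta)\|_{\bar N}^2\ge(1-\nu)\ell_n(\theta)-\log B-4.$$

By (2), the allocation
$$N_i=\frac{\bar N_i+(\log B+4)\Delta_i^{-2}}{1-\nu}$$
is feasible for (1). Its cost is $(R_n+H(\log B+4))/(1-\nu)$, which proves the claim. ∎

### C.2 Proof of Proposition 2

Let $N^*$ solve (1), and put $u=\log(2K\log n)$. The strategy has three stages and stops at time $n$.

1. Pull each $i\ne i^*$ exactly $k_i=\lceil(1+\epsilon)N_i^*+(1+1/\epsilon)Ku\Delta_i^{-2}\rceil$ times. Test whether $2k_i(\hat\mu_i-\theta_i^*)^2\le u$ for all these arms.
2. If the test passes, pull $i^*$ until its first $k$ rewards satisfy $k(\hat\mu_{i^*,k}-\theta^*_{i^*})^2>\log n$.
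3. If the test fails or stage 2 ends, run UCB from scratch.

Under $\theta^*$, inequality (5) shows that stage 3 is reached with probability at most $1/\log n+2/n$. UCB has regret at most $CH\log n$ (Auer et al., 2002; their proof uses only the tail bound (5)). Stage 3 therefore contributes at most $CH$. Adding the cost of stage 1 gives the regret bound.

Since $L_n\le H\log n$, stage 1 has length at most $C'\log n$. It remains to bound the length of stage 2 under $\theta\in\mathrm{Alt}_{i^*}$.

By (5), stage 2 continues past $\lceil4\Gamma_{i^*}^{-2}(\theta)\log n\rceil$ pulls with probability at most $2/n^2$. Its expected length, given that it starts, is thus at most $Ce^{\ell_n(\theta)}\log n$. This suffices when $\Gamma_{i^*}(\theta)>\gamma_0$.

For $\theta\in\Lambda(\gamma_0)$, let $v=\theta^*-\theta$, and use the norm and inner product with weights $(k_i)$. By (1) and (2),
$$\|v\|^2\ge(1+\epsilon)\ell_n(\theta)+(1+1/\epsilon)Ku\ge\big(\sqrt{\ell_n(\theta)}+\sqrt{Ku}\big)^2.$$
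Passing the test implies $\|\hat\mu-\theta^*\|\le\sqrt{Ku}$, and hence
$$\frac{\langle\hat\mu-\theta,v\rangle}{\|v\|}\ge\sqrt{\ell_n(\theta)}.$$
Under $\theta$, the left side is centered and sub-Gaussian with variance factor $1/2$. So the test passes with probability at most $e^{-\ell_n(\theta)}$, and the expected length of stage 2 is at most $C\log n$. ∎

### C.3 Proof of Theorem 5

We embed the classical nested-set lower bound for online covering (see Buchbinder and Naor, 2009) in a bandit. Successive digits of the optimal mean encode the successive constraints.

**The structure.** Let $d=K-2$ and $\mathcal H_d=\sum_{k=1}^d1/k$. Choose $q\in(0,1)$ such that
$$(1-q)\mathcal H_d>r(1+qd)+q,\tag{11}$$
and set $\delta=q^d/(72d)$. Asymptotic notation refers to $n\to\infty$ and is uniform over strategies. For $1\le j\le d$, define
$$s_j=q^{d-j}\log n,\qquad t_j=\lfloor e^{s_j}\rfloor,\qquad \gamma_j=\frac{e^{-s_j/2}}{\log^2n}.$$
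Then $\gamma_1\to0$ and $\gamma_{j+1}/\gamma_j\to0$.

The arms are $\mathsf a$, $\mathsf b$ and the *probes* $1,\dots,d$. For a sequence $u=(u_1,\dots,u_k)$ of distinct probes, put $v(u)=\frac12+\sum_{l\le k}u_l\gamma_l$.

The structure has a model $\theta^\sigma$ for each permutation $\sigma$ of the probes. It also has a model $\lambda^u$ for each sequence $u$ of distinct probes of length $j-1$, where $1\le j\le d$. Their means are as follows.

| Model | Arm $\mathsf a$ | Arm $\mathsf b$ | Probe $i$ |
|---|---|---|---|
| $\theta^\sigma$ | $v(\sigma)$ | $\frac12-\delta$ | $0$ |
| $\lambda^u$ | $v(u)$ | $\frac12+2\delta$ | $\frac14q^{(d-j)/2}\,\mathbf 1\{i\notin u\}$ |

For large $n$, arm $\mathsf a$ is optimal in each $\theta^\sigma$, arm $\mathsf b$ is optimal in each $\lambda^u$, and all gaps are at least $\delta$. One pull of a probe outside $u$ contributes $q^{d-j}/8$ to the divergence between $\theta^\sigma$ and $\lambda^u$. Thus $8\log n$ such pulls contribute $s_j$.

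**The benchmark.** Take $\theta^\sigma$ as the true model, and let $u$ have length $j-1$.

- If $u$ is a prefix of $\sigma$, then $\gamma_j\le v(\sigma)-v(u)\le2d\gamma_j$. So $\ell_n(\lambda^u)\le(1+o(1))s_j$. The probe $\sigma_d$ lies outside $u$.
- Otherwise, the two first differ at a position $k<j$, and $|v(\sigma)-v(u)|\ge\gamma_k/2$. So $\ell_n(\lambda^u)\le(q+o(1))s_j$. At least one probe lies outside $u$.

It is therefore feasible in (1) to give $(8+o(1))\log n$ pulls to $\sigma_d$ and $(8q+o(1))\log n$ pulls to each other probe. Probes have gap $\frac12+o(1)$, so
$$L_n(\theta^\sigma)\le\big(4(1+qd)+o(1)\big)\log n.$$

Suppose, for a contradiction, that a strategy has $R_n(\theta)\le rL_n(\theta)+\delta\log n$ at every model. Then
$$R_n(\theta^\sigma)\le\big(4r(1+qd)+\delta+o(1)\big)\log n\le4d\log n,\tag{12}$$
where the last step uses (11). Also $L_n(\theta)\le(K/\delta)\log n$ for every model. So the expected number of suboptimal pulls is $O(\log n)$ throughout $\Theta_n$.

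**Each constraint must be met early.** Let $M=\lceil\log^2n\rceil$. Let $\tau_j$ be the minimum of $t_j$ and the time of the $M$-th pull of an arm other than $\mathsf a$. Fix $\sigma$, and let $u$ be its prefix of length $j-1$. Markov's inequality gives
$$\mathbb P_{\theta^\sigma}\{\tau_j=t_j\}\ge1-O(1/\log n),\qquad \mathbb P_{\lambda^u}\{\tau_j=t_j\}\le\frac{O(\log n)}{t_j-M}.$$
By (10), the divergence between these models up to time $\tau_j$ is at least $(1-o(1))s_j$.

Arm $\mathsf a$ contributes at most $2t_j(2d\gamma_j)^2=o(1)$. By (12), arm $\mathsf b$ contributes at most
$$2(3\delta)^2\cdot\frac{4d\log n}\delta=q^d\log n\le qs_j.$$
The rest must come from probes outside $u$. Hence
$$\sum_{\text{probes }i\notin u}\mathbb E_{\theta^\sigma}[T_i(\tau_j)]\ge\big(8(1-q)-o(1)\big)\log n.\tag{13}$$

**The next digit is still hidden.** Let $\sigma$ and $\sigma'$ share the prefix $u$. Their models differ only in arm $\mathsf a$, by at most $2d\gamma_j$. The divergence between their histories up to time $t_j$ is thus $O(\log^{-4}n)$. By Pinsker's inequality, the total variation distance is $O(\log^{-2}n)$. Since $T_i(\tau_j)\le M$ for every probe,
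$$\big|\mathbb E_{\theta^\sigma}[T_i(\tau_j)]-\mathbb E_{\theta^{\sigma'}}[T_i(\tau_j)]\big|=O(1).\tag{14}$$

Now draw $\sigma$ uniformly. Given its prefix $u$, the probe $\sigma_j$ is uniform among the $d-j+1$ probes outside $u$. Apply (13) to one fixed extension of $u$, and transfer it to the others by (14). This gives
$$\frac1{d!}\sum_\sigma\mathbb E_{\theta^\sigma}[T_{\sigma_j}(n)]\ge\frac{8(1-q)-o(1)}{d-j+1}\log n.$$

The probes $\sigma_1,\dots,\sigma_d$ are distinct, and each has gap at least $1/2$. Summing over $j$ yields
$$\frac1{d!}\sum_\sigma R_n(\theta^\sigma)\ge\big(4(1-q)\mathcal H_d-o(1)\big)\log n.$$
By (11) and $\delta\le q$, this contradicts the first inequality of (12) for all sufficiently large $n$. ∎
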